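\documentclass[3p]{elsarticle}

\usepackage{amsthm} \usepackage{amssymb} \usepackage{amsmath} \usepackage{algorithm} \usepackage{algorithmic}

\newtheorem{definition}{Definition} \newtheorem{lemma}{Lemma} \newtheorem{theorem}{Theorem} \newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Memoryless $(1 + 1/\sqrt{2})$-Competitive Algorithm for Online Packet Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \emph{bounded-delay model}, packets with values and deadlines arrive online at a buffer of unlimited size. One packet can be sent per time step, and the goal is to collect as much value as possible from packets sent on time. An algorithm is \emph{memoryless} if each of its decisions depends only on the packets currently pending. We give a deterministic memoryless algorithm that is $(1 + 1/\sqrt{2})$-competitive on all instances, where $1 + 1/\sqrt{2} \approx 1.707$. This improves the ratio $2$ of the Modified Greedy algorithm, and also the ratio $1.893$ of Englert and Westermann (2007), the best previously known for a deterministic memoryless algorithm. We also show that our algorithm is no better than $(4 \sqrt{2} - 4)$-competitive, where $4 \sqrt{2} - 4 \approx 1.657$. With memory, the optimal deterministic ratio is known to be $\phi \approx 1.618$. Whether $\phi$ can be reached without memory remains open.
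\end{abstract}

\end{frontmatter}


\section{Model Description}

The \emph{bounded-delay model} is due to Hajek~\cite{Hajek01} and Kesselman et al.~\cite{KesselmanLMPSS04}. An instance is a finite set of \emph{packets}. A packet $p$ is given by a release time $r_p \in \mathbb Z^+$, an integer deadline $d_p \ge r_p$, and a real value $v_p > 0$. It is \emph{pending} in step $t$ if $r_p \le t \le d_p$ and it has not been sent earlier. The pending packets form the \emph{buffer}, whose size is not limited. In step $t$, an online algorithm first learns the packets with release time $t$ and then sends at most one pending packet. Its gain is the sum of the values of the packets it sends.

An algorithm is \emph{$c$-competitive} if, on every instance, the gain of an optimal offline schedule is at most $c$ times its own gain. All algorithms in this paper are deterministic. No such algorithm has a ratio below $\phi = (1 + \sqrt{5}) / 2 \approx 1.618$~\cite{Hajek01, AndelmanMZ03, ChinF03}. The upper bound went from $2$~\cite{Hajek01, KesselmanLMPSS04} to $1.939$~\cite{ChrobakJST07}, $1.854$~\cite{LiSS07} and $1.828$~\cite{EnglertW07}, until Vesel\'y, Chrobak, Je\.z and Sgall~\cite{VeselyCJS19} reached $\phi$. Each of these improvements carries information from one step to the next. The algorithm of~\cite{VeselyCJS19}, for example, rewrites the values and deadlines of pending packets.

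Less is known about \emph{memoryless} algorithms, whose choice is a function of the current buffer. Li~\cite{Li11} studied the memoryless algorithm MG (`Modified Greedy'). With suitable parameters it has ratio $2$ in general, and ratio $\phi$ or $1$ in several restricted settings, including the agreeable deadline setting of~\cite{LiSS05}. To our knowledge, the only memoryless algorithm previously shown to beat $2$ on all instances is the $1.893$-competitive algorithm of Englert and Westermann~\cite{EnglertW07}. Vesel\'y et al.~\cite{VeselyCJS19} ask whether a memoryless algorithm can reach $\phi$.

We present a memoryless algorithm SG (`Substitute Greedy') and prove that it is $(1 + 1/\sqrt{2})$-competitive on all instances. This closes about two thirds of the gap between $1.893$ and $\phi$. It does not settle the question of~\cite{VeselyCJS19}, and we show that SG itself is not $\phi$-competitive. The new bound also improves the memoryless bounds known to us for the following variants.
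\begin{itemize}
\item \emph{Anti-agreeable deadline} setting~\cite{Li11}: $r_p \le r_q$ implies $d_p \ge d_q$.

\item \emph{Agreeable value} setting~\cite{Li11}: $r_p \le r_q$ implies $v_p \le v_q$.

\item \emph{$s$-bounded} setting~\cite{ChinCFJST06}, for $s \ge 4$: every packet has $d_p \le r_p + s - 1$.
\end{itemize}
Table~\ref{tbl:result} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
models & MG~\cite{Li11} & best earlier memoryless bound & SG \\ \hline \hline
general & $2$ & $1.893$~\cite{EnglertW07} & $1 + 1/\sqrt{2} \approx 1.707$ \\ \hline
anti-agreeable deadline & $2$ & $1.893$~\cite{EnglertW07} & $1 + 1/\sqrt{2}$ \\ \hline
agreeable value & $2$ & $1.893$~\cite{EnglertW07} & $1 + 1/\sqrt{2}$ \\ \hline
$4$-bounded & $2$ & $\sqrt{3} \approx 1.732$~\cite{ChinCFJST06} & $1 + 1/\sqrt{2}$ \\ \hline
\end{tabular}
\caption{Upper bounds on the competitive ratios of deterministic memoryless algorithms. The last column is proved in this paper. If memory is allowed, the ratio $\phi \approx 1.618$ is attainable in every row~\cite{VeselyCJS19}.}
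\label{tbl:result}
\end{table}

Section~\ref{sec:sg} defines SG, and Section~\ref{sec:analysis} contains the proofs of the bounds.


\section{Algorithm SG}
\label{sec:sg}

A \emph{provisional schedule}~\cite{ChrobakJST07, EnglertW07} assigns pending packets to the current and later steps as if nothing more were to arrive. MG computes an optimal provisional schedule and sends its first packet, unless another packet is much more valuable. Englert and Westermann~\cite{EnglertW07} observed that the value of that other packet is not all that matters: sending it early frees a step, which a so far `suppressed' packet can use. Their algorithms rank packets by a linear combination of the two values. So does the algorithm of Vesel\'y et al.~\cite{VeselyCJS19}, who call the second packet a \emph{substitute}.

SG takes this idea from these two papers. It gives the two values equal weight, and it compares the best resulting score with the most valuable packet that can start an optimal provisional schedule. We first fix notation.

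For a set $S$ of packets, $v(S)$ is its total value, and $S + q$ and $S - q$ stand for $S \cup \{q\}$ and $S \setminus \{q\}$. We call $S$ \emph{$t$-feasible} if its packets can be assigned distinct steps among $t, t + 1, \ldots$ without missing a deadline. Equivalently,
\[
|\{q \in S : d_q \le \tau\}| \le \tau - t + 1 \qquad \text{for all } \tau \ge t - 1.
\]
A step $\tau \ge t$ for which equality holds is a \emph{tight step} of the $t$-feasible set $S$. Two facts about a $t$-feasible set $S$ follow directly.
\begin{itemize}
\item $S$ is $(t + 1)$-feasible if and only if it has no tight step.
\item If $\tau$ is the first tight step of $S$ and $q \in S$, then $S - q$ is $(t + 1)$-feasible if and only if $d_q \le \tau$.
\end{itemize}

Let $W_t(S)$ be the largest value of a $t$-feasible subset of $S$. When the current step $t$ is understood, we write $W = W_t$ and $W' = W_{t + 1}$.

\begin{lemma}
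Let $S \subseteq T$ be sets of packets with deadlines at least $t$.
\begin{enumerate}
\item[(a)] For $q \in S$, we have $v_q \ge W(S) - W(S - q) \ge W(T) - W(T - q) \ge 0$. The same holds for $W'$.
\item[(b)] For $q \in S$, we have $W(S) - W'(S - q) \ge v_q$.
\item[(c)] $0 \le W(S) - W'(S) \le W(T) - W'(T)$.
\end{enumerate}
\label{lemma:basic}
\end{lemma}

\begin{proof}
The $t$-feasible sets are the independent sets of a transversal matroid. By the matroid greedy algorithm, $W_t(S) = \int_0^\infty \operatorname{rank}(\{q \in S : v_q > x\}) \, dx$. Matroid rank functions are monotone and submodular, hence so is $W_t$, for every $t$. Deleting $q$ from a feasible set loses at most $v_q$. This proves (a).

For (b), send $q$ in step $t$ and then an optimal $(t + 1)$-feasible subset of $S - q$.

The first inequality in (c) is clear. For the second, let $z$ be a new packet with deadline $t$ and value $K > v(T)$. Then $W(S + z) = K + W'(S)$ and $W(T + z) = K + W'(T)$. By (a), $W(S + z) - W(S) \ge W(T + z) - W(T)$, which is the claim.
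\end{proof}

\begin{definition}
Let $X$ be the buffer in step $t$, after the arrivals. The \emph{level} of the step is
\[
\ell = \ell_t = W(X) - W'(X).
\]
The \emph{substitute value} and the \emph{score} of a packet $q \in X$ are
\[
\sigma_q = v_q - \bigl(W'(X) - W'(X - q)\bigr), \qquad \pi_q = \frac{v_q + \sigma_q}{2}.
\]
The packet $q$ is \emph{leading} if $\sigma_q = \ell$.
\end{definition}

For example, let $X = \{e, q, q'\}$ with $d_e = t$, $d_q = d_{q'} = t + 1$ and $v_{q'} < v_e < v_q$. Then $\ell = v_e$ and $\sigma_q = v_{q'}$, and $e$ is the only leading packet.

The definition and Lemma~\ref{lemma:basic}(a),(b) give, for every $q \in X$,
\begin{equation}
W(X) - W'(X - q) = v_q + \ell - \sigma_q, \qquad 0 \le \sigma_q \le \min\{v_q, \ell\}.
\label{eq:sigma}
\end{equation}
So $q$ is leading exactly when $v_q + W'(X - q) = W(X)$, that is, when some optimal provisional schedule sends $q$ in step $t$. In particular, a non-empty buffer contains a leading packet. Algorithm~\ref{alg:sg} describes a step of SG with a non-empty buffer. If the buffer is empty, SG is idle.

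\begin{algorithm}[ht]
\caption{\textsc{SG} ($t$)}
\begin{algorithmic}[1]
\STATE Let $f$ be a leading packet of largest value. Let $h$ be a pending packet of largest score. Ties are broken by any fixed rule.

\IF{$v_h + \sigma_h \le (1 + \sqrt{2}) \, v_f$}

\STATE send $f$ (a \emph{regular step});

\ELSE

\STATE send $h$ (a \emph{leap step}).

\ENDIF
\end{algorithmic}
\label{alg:sg}
\end{algorithm}

SG needs only the values of the pending packets and the numbers of steps until they expire. It never modifies a packet, and an unsent packet stays in the buffer until its deadline. A step requires $|X| + 2$ optimal provisional schedules, so it takes polynomial time.


\section{Analysis}
\label{sec:analysis}

Fix an instance and an optimal offline schedule OPT, and write $\mathcal O$ for the set of packets in that schedule. \emph{OPT's buffer} consists of the packets of $\mathcal O$ that have been released and that OPT has not yet sent. By the usual exchange argument, we may assume that OPT sends an earliest-deadline packet of its buffer whenever that buffer is non-empty. We use the constants
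\[
\gamma = \frac{1}{\sqrt{2}}, \qquad \kappa = \frac{1 + \sqrt{2}}{2}, \qquad \text{which satisfy} \qquad \kappa = \gamma + \frac{1}{2}, \qquad (\sqrt{2} - 1) \kappa = \frac{1}{2}.
\]
A step is thus regular exactly when every score is at most $\kappa v_f$.


\subsection{The general setting}

\begin{theorem}
The deterministic memoryless algorithm SG is $(1 + 1/\sqrt{2})$-competitive for the bounded-delay model.
\label{theorem:ub}
\end{theorem}

The proof combines a charging scheme with a potential function, and it uses several ideas of Vesel\'y et al.~\cite{VeselyCJS19}. These are the first segment of an optimal provisional schedule, the name `leap step', a potential that credits the algorithm for pending packets which OPT does not hold, and paying OPT early for part of a packet's value. In their analysis, the remaining part is affordable because the algorithm uses memory to keep the minimum value associated with each future step from falling. They call this slot-monotonicity.

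SG cannot enforce this property, and we replace it in two ways. Lemma~\ref{lemma:flat} shows that a local form of it holds automatically after certain steps. In all other steps, a packet that SG sends and OPT still holds enters a submodular penalty term in the potential.

We begin with three lemmas about SG alone. The first two refer to one step $t$ with a non-empty buffer $X$. The set $F$ below is the first segment in the sense of~\cite{VeselyCJS19}.

\begin{lemma}
Suppose $\ell > 0$. There are a step $\tau \ge t$ and a $t$-feasible set $F \subseteq X$ containing $f$ such that
\begin{enumerate}
\item[(a)] all deadlines in $F$ are at most $\tau$, and $\tau$ is the only tight step of $F$; in particular, $|F| = \tau - t + 1$;
\item[(b)] every $q \in F$ has $v_q \ge \ell$;
\item[(c)] every $q \in X$ with $d_q \le \tau$ has $v_q \le v_f$.
\end{enumerate}
\label{lemma:segment}
\end{lemma}

\begin{proof}
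Let $P$ consist of $f$ and an optimal $(t + 1)$-feasible subset of $X - f$. Then $P$ is $t$-feasible, and $v(P) = W(X)$ because $f$ is leading. Since $\ell > 0$, the set $P$ is not $(t + 1)$-feasible. Let $\tau$ be its first tight step and put $F = \{q \in P : d_q \le \tau\}$. Then (a) holds, and $f \in F$ because $P - f$ is $(t + 1)$-feasible.

For each $q \in F$, the set $P - q$ is $(t + 1)$-feasible, so $q$ is leading. Hence $\ell = \sigma_q \le v_q \le v_f$. For each $q \in X \setminus P$, the set $P - f + q$ is $t$-feasible, as $q$ can be sent in step $t$. Optimality of $P$ then gives $v_q \le v_f$. This proves (b) and (c).
\end{proof}

In each step with $\ell > 0$ we fix one such pair $(F, \tau)$. Sending $f$ lowers the optimal provisional value of the whole buffer by exactly $v_f$. A subset of the buffer may lose more. The next lemma shows that one packet of $F$ repairs the additional loss.

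\begin{lemma}
Let $f \in Y \subseteq X$, and suppose $W'(Y - f) < W(Y) - v_f$. Then $\ell > 0$, and there is a packet $c \in F \setminus Y$ with
\[
W'(Y - f + c) \ge W(Y) - v_f + v_c - \ell.
\]
\label{lemma:exchange}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:basic}(a),(c), we have $W'(Y - f) \ge W(Y) - \ell - v_f$, so $\ell > 0$. Let $Q \subseteq Y$ be $t$-feasible with $v(Q) = W(Y)$. If $f \notin Q$, then
\[
W'(Y - f) \ge W(Y - f) - \ell = W(Y) - \ell \ge W(Y) - v_f,
\]
contrary to the hypothesis. So $f \in Q$. The hypothesis also shows that $Q - f$ is not $(t + 1)$-feasible. Let $\theta$ be the last tight step of $Q - f$. Since $Q$ is $t$-feasible, $t \le \theta < d_f \le \tau$.

We count the packets with deadlines in $(\theta, \tau]$. The step $\theta$ is not tight for $F$, so $F$ has at least $\tau - \theta + 1$ of them. The step $\theta$ is tight for $Q$, so $Q$ has at most $\tau - \theta$ of them. Hence there is a packet $c \in F \setminus Q$ with $d_c > \theta$. By the choice of $\theta$, the set $Q - f + c$ is $t$-feasible. It is a subset of $X$, so Lemma~\ref{lemma:basic}(c) gives
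\[
W'(Q - f + c) \ge v(Q - f + c) - \ell = W(Y) - v_f + v_c - \ell.
\]
The right side is at least $W(Y) - v_f$ by Lemma~\ref{lemma:segment}(b). If $c$ were in $Y$, then $Q - f + c \subseteq Y - f$ would contradict the hypothesis. So $c \notin Y$, and the lemma follows from $Q \subseteq Y$.
\end{proof}

\begin{definition}
A step is \emph{flat} if it is regular and $v_f \le \sqrt{2} \, \ell$.
\end{definition}

A flat step has $\ell > 0$, so its pair $(F, \tau)$ is defined.

\begin{lemma}
If step $t$ is flat and has the pair $(F, \tau)$, then $\ell_u \ge \ell_t$ for every step $u$ with $t \le u \le \tau$, whatever packets arrive after step $t$.
\label{lemma:flat}
\end{lemma}

\begin{proof}
Write $\ell = \ell_t$. For $t \le u \le \tau$, call a subset $B$ of SG's buffer in step $u$ a \emph{block} if
\begin{itemize}
\item $B$ is $u$-feasible and all its values lie in $[\ell, \sqrt{2} \, \ell]$, and
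\item for some $\omega \ge \tau$, all deadlines in $B$ are at most $\omega$ and $|B| = \omega - u + 1$.
\end{itemize}
A block is not $(u + 1)$-feasible, so $W_u(B) - W_{u + 1}(B) \ge \ell$. By Lemma~\ref{lemma:basic}(c), a block in step $u$ therefore implies $\ell_u \ge \ell$. We show by induction that each of the steps $t, \ldots, \tau$ has a block. In step $t$, the set $F$ is one.

Let $B$ be a block in step $u < \tau$, and fix a schedule of $B$ in the steps $u, \ldots, \omega$. Let $p$ be the packet that SG sends in step $u$. We mark the other quantities of that step with the index $u$.

\begin{itemize}
\item Assume $p \notin B$.

Delete from $B$ the packet scheduled in step $u$. The rest is a block in step $u + 1$.

\item Assume $p \in B$.

The substitute value of $p$ in step $u$ is at most $\ell_u$, and
\[
v_p + \ell_u \le \sqrt{2} \, \ell + \ell_u \le (1 + \sqrt{2}) \, \ell_u \le (1 + \sqrt{2}) \, v_{f_u}.
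\]
So $p$ cannot be sent in a leap step. Thus step $u$ is regular and $p = f_u$.

By Lemma~\ref{lemma:segment}, the values in $F_u$ lie in $[\ell_u, v_p] \subseteq [\ell, \sqrt{2} \, \ell]$. Also, $F_u - p$ has deadlines at most $\tau_u$ and can be scheduled so as to fill the steps $u + 1, \ldots, \tau_u$. Add to it the packets of $B$ that are scheduled after step $\tau_u$, if there are any. Their deadlines exceed $\tau_u$, so none of them belongs to $F_u$, and in particular none is $p$. The union is a block in step $u + 1$, with $\max\{\omega, \tau_u\}$ in place of $\omega$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:ub}]
We charge the value of each packet of $\mathcal O$ in one or two installments. Every packet in OPT's buffer carries one of the labels \emph{shared}, \emph{private} and \emph{deferred}. The labels exist only in the analysis. Let $C$ be the set of shared packets, $Z$ the set of private packets, and $X$ the buffer of SG. We maintain two invariants.

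\begin{enumerate}
\item[$I_1$.] $C \subseteq X$ and $Z \cap X = \emptyset$. Nothing has yet been charged for a shared or a private packet.

\item[$I_2$.] For a deferred packet $q$, all of $v_q$ has been charged except for a \emph{debt}. The debt is at most $\ell_u$, where $u$ is the step in which OPT sends $q$.
\end{enumerate}

When OPT sends a packet, we charge the part of its value that is still uncharged. The charges therefore add up to $v(\mathcal O)$. Put $Y = X \setminus C$ and $U = X \cup Z$. In step $t$, the potential is
\[
\Phi = \frac{1}{2} W_t(Y) - \gamma \bigl(W_t(U) - W_t(X)\bigr) - (1 - \gamma) \, v(Z).
\]
It is $0$ before the first arrival and after the last deadline. We show that arrivals do not decrease $\Phi$. We also show that the deliveries of a step, together with the move from $t$ to $t + 1$, satisfy
\begin{equation}
\Delta := (1 + \gamma) \cdot (\text{SG's gain}) - (\text{charge}) + (\text{change of } \Phi) \ge 0.
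\label{eq:goal}
\end{equation}
Summing over all events then shows that $v(\mathcal O)$ is at most $1 + \gamma$ times the total gain of SG.


\subsubsection*{Packet arrivals.}

A new packet joins both $X$ and $U$. If it belongs to $\mathcal O$, we label it shared. Otherwise it joins $Y$. So $W(Y)$ does not decrease, and $Z$ is unchanged. By Lemma~\ref{lemma:basic}(a), $W(U)$ grows by no more than $W(X)$ does. Hence $\Phi$ does not decrease, and the invariants are preserved.


\subsubsection*{Packet deliveries.}

Let $j$ be the packet that OPT sends in step $t$, if there is one.

Suppose first that $X$ is empty. Then $C = Y = \emptyset$, $U = Z$ and $\ell = 0$. If $j$ is private, the charge is $v_j$, and by Lemma~\ref{lemma:basic}(b) the potential grows by at least $\gamma v_j + (1 - \gamma) v_j$. Otherwise there is no positive charge, by $I_2$, and the potential grows by $\gamma (W(Z) - W'(Z)) \ge 0$. So~\eqref{eq:goal} holds.

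From now on $X \ne \emptyset$, and $p$ is the packet that SG sends. We record three facts.
\begin{enumerate}
\item[(i)] $\pi_p \ge \ell$. If the step is not flat, then $\pi_p \ge \kappa \ell$.

In a leap step, $\pi_p > \kappa v_f \ge \kappa \ell$. In a regular step, $\pi_p = (v_f + \ell) / 2$ with $v_f \ge \ell$, and $v_f > \sqrt{2} \, \ell$ unless the step is flat.

\item[(ii)] $\frac{1}{2} v_p + \gamma \sigma_p \ge \kappa \ell$.

In a regular step, $v_p \ge \sigma_p = \ell$. In a leap step, the left side is at least $\pi_p$.

\item[(iii)] Let $q \in X$. Then $\pi_q \le \pi_p$ if the step is a leap step, or if $\ell = 0$, or if $\ell > 0$ and $d_q \le \tau$.

In a leap step, $p$ has the largest score. In a regular step, $\sigma_q \le \ell = \sigma_f$, so it suffices to have $v_q \le v_f$. If $\ell = 0$, this holds because every packet is leading, by~\eqref{eq:sigma}. If $\ell > 0$, it is Lemma~\ref{lemma:segment}(c).
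\end{enumerate}

Let $C^*$ and $Z^*$ be the sets of shared and private packets after the deliveries and the relabelings described below. Put $Y^* = (X - p) \setminus C^*$ and $U^* = (X - p) \cup Z^*$. Packets with deadline $t$ then leave SG's buffer. This does not affect $W'$. It does not affect $I_1$ either, since every packet still in OPT's buffer has a later deadline. By~\eqref{eq:sigma},
\begin{equation}
\begin{split}
\Delta = {} & v_p - \gamma (\ell - \sigma_p) - (\text{charge}) + \tfrac{1}{2} \bigl(W'(Y^*) - W(Y)\bigr) \\
& + \gamma \bigl(W(U) - W'(U^*)\bigr) - (1 - \gamma) \bigl(v(Z^*) - v(Z)\bigr).
\end{split}
\label{eq:delta}
\end{equation}
Since $Y \subseteq X \subseteq U$, Lemma~\ref{lemma:basic} gives the following estimates, which we substitute into~\eqref{eq:delta} throughout:
\begin{align}
W'(Y) - W(Y) & \ge -\ell, & W'(Y - q) - W(Y) & \ge -\ell - v_q \quad (q \in Y), \label{eq:y} \\
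W(U) - W'(U) & \ge \ell, & W(U) - W'(U - q) & \ge v_q \quad (q \in U). \label{eq:u}
\end{align}
There are four cases.


\paragraph{Case 1. Assume OPT sends a private packet}

The charge is $v_j$.
\begin{itemize}
\item Assume $p \in C$.

We relabel $p$ as private. Then $Y^* = Y$, $Z^* = Z - j + p$ and $U^* = U - j$. Hence
\begin{align*}
\Delta & \ge v_p - \gamma (\ell - \sigma_p) - v_j - \tfrac{1}{2} \ell + \gamma v_j - (1 - \gamma)(v_p - v_j) \\
& = \gamma v_p + \gamma \sigma_p - \kappa \ell.
\end{align*}

\item Assume $p \in Y$.

Then $Y^* = Y - p$, $Z^* = Z - j$ and $U^* \subseteq U - j$. Hence
\begin{align*}
\Delta & \ge v_p - \gamma (\ell - \sigma_p) - v_j - \tfrac{1}{2} (\ell + v_p) + \gamma v_j + (1 - \gamma) v_j \\
& = \tfrac{1}{2} v_p + \gamma \sigma_p - \kappa \ell.
\end{align*}
\end{itemize}
Both bounds are non-negative by (ii), as $\gamma > 1/2$.


\paragraph{Case 2. Assume OPT and SG send the same shared packet}

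The charge is $v_p$, and $Y^* = Y$, $Z^* = Z$, $U^* = U - p$. Again by (ii),
\[
\Delta \ge v_p - \gamma (\ell - \sigma_p) - v_p - \tfrac{1}{2} \ell + \gamma v_p = \gamma v_p + \gamma \sigma_p - \kappa \ell \ge 0.
\]

\medskip

In the two remaining cases, OPT sends a shared packet other than $p$, or sends a deferred packet, or is idle. We treat these possibilities together. Let $\chi$ be the charge for OPT's delivery, and put
\[
(J, b) =
\begin{cases}
(\{j\}, \ \pi_j) & \text{if OPT sends a shared packet } j, \\
(\emptyset, \ \ell) & \text{otherwise.}
\end{cases}
\]
A shared packet $j$ leaves OPT's buffer and so joins $Y^*$. For every $S \subseteq X \setminus J$ we have
\begin{equation}
\tfrac{1}{2} W'(S \cup J) - \chi \ge \tfrac{1}{2} W'(S) - b.
\label{eq:b}
\end{equation}
Indeed, if $J = \emptyset$, then $\chi \le \ell$ by $I_2$. If $J = \{j\}$, then $\chi = v_j$, and Lemma~\ref{lemma:basic}(a) gives $W'(S + j) - W'(S) \ge v_j - \sigma_j$.


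\paragraph{Case 3. Assume $p \in C$ and neither Case 1 nor Case 2 applies}

We first check that $b \le \pi_p$. If $J = \emptyset$, this is (i). Otherwise $d_j \le d_p$, because $p$ is in OPT's buffer. In a regular step with $\ell > 0$, this gives $d_j \le d_f \le \tau$. So (iii) applies to $j$ in every kind of step.

\begin{itemize}
\item Assume the step is not flat.

We relabel $p$ as private. Then $Y^* = Y \cup J$, $Z^* = Z + p$ and $U^* = U$. Using~\eqref{eq:b} with $S = Y$, and then (i),
\begin{align*}
\Delta & \ge v_p - \gamma (\ell - \sigma_p) - b - \tfrac{1}{2} \ell + \gamma \ell - (1 - \gamma) v_p \\
& = \sqrt{2} \, \pi_p - b - \tfrac{1}{2} \ell \ \ge \ (\sqrt{2} - 1) \kappa \ell - \tfrac{1}{2} \ell \ = \ 0.
\end{align*}

\item Assume the step is flat.

Here $p = f$ and $\sigma_p = \ell$. We charge an additional $v_f - \ell$ and relabel $f$ as deferred, with debt $\ell$. OPT sends $f$ in a step $u$ with $t < u \le d_f \le \tau$, so $I_2$ holds by Lemma~\ref{lemma:flat}. Now $Y^* = Y \cup J$, $Z^* = Z$ and $U^* = U - f$. Using~\eqref{eq:b} with $S = Y$, and $b \le (v_f + \ell) / 2$,
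\[
\Delta \ge v_f - (v_f - \ell) - b - \tfrac{1}{2} \ell + \gamma v_f \ge \bigl(\gamma - \tfrac{1}{2}\bigr) v_f \ge 0.
\]
\end{itemize}


\paragraph{Case 4. Assume $p \in Y$ and Case 1 does not apply}

In this case we always keep $Z^* = Z$, so $U^* = U - p$. By~\eqref{eq:delta} and~\eqref{eq:u},
\begin{equation}
\Delta \ge (1 + \gamma) v_p - \gamma (\ell - \sigma_p) - (\text{charge}) + \tfrac{1}{2} \bigl(W'(Y^*) - W(Y)\bigr).
\label{eq:four}
\end{equation}

Suppose first that the step is regular and $W'(Y - f) \ge W(Y) - v_f$. We relabel nothing, so $Y^* = (Y - f) \cup J$. By~\eqref{eq:four} and~\eqref{eq:b}, $\Delta \ge \kappa v_f - b$. This is non-negative, because in a regular step both $\ell$ and all the scores are at most $\kappa v_f$.

Otherwise, either the step is a leap step, or it is regular and Lemma~\ref{lemma:exchange} supplies a packet $c \in F \setminus Y \subseteq C$. In the latter situation $c$ is in OPT's buffer, so $d_j \le d_c \le \tau$. In both situations, (i) and (iii) give $b \le \pi_p$.

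\begin{itemize}
\item Assume the step is not flat.

We relabel nothing, so $Y^* = (Y - p) \cup J$. By~\eqref{eq:four}, \eqref{eq:b} and~\eqref{eq:y}, and then by (i) and $\sigma_p \le \ell$,
\begin{align*}
\Delta & \ge (1 + \gamma) v_p - \gamma (\ell - \sigma_p) - \pi_p - \tfrac{1}{2} (\ell + v_p) \\
& = \sqrt{2} \, \pi_p - \tfrac{1}{2} \sigma_p - \kappa \ell \ \ge \ (\sqrt{2} - 1) \kappa \ell - \tfrac{1}{2} \ell \ = \ 0.
\end{align*}

\item Assume the step is flat and $c = j$.

We relabel nothing. The charge is $v_c$ and $Y^* = Y - f + c$. By~\eqref{eq:four}, Lemma~\ref{lemma:exchange} and $\ell \le v_c \le v_f$,
\begin{align*}
\Delta & \ge (1 + \gamma) v_f - v_c + \tfrac{1}{2} (v_c - \ell - v_f) \\
& = \kappa v_f - \tfrac{1}{2} (v_c + \ell) \ \ge \ (\kappa - 1) v_f \ \ge \ 0.
\end{align*}

\item Assume the step is flat and $c \ne j$.

We charge an additional $v_c - \ell$ and relabel $c$ as deferred, with debt $\ell$. As $d_c \le \tau$, Lemma~\ref{lemma:flat} shows that $I_2$ holds. Now $Y^* = (Y - f + c) \cup J$. By~\eqref{eq:four}, \eqref{eq:b} with $S = Y - f + c$, and Lemma~\ref{lemma:exchange},
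\begin{align*}
\Delta & \ge (1 + \gamma) v_f - (v_c - \ell) - b + \tfrac{1}{2} (v_c - \ell - v_f) \\
& = \kappa v_f - b - \tfrac{1}{2} (v_c - \ell) \\
& \ge \kappa v_f - \tfrac{1}{2} (v_f + \ell) - \tfrac{1}{2} (v_f - \ell) \ = \ (\kappa - 1) v_f \ \ge \ 0.
\end{align*}
\end{itemize}

In every case, a shared packet sent by SG either leaves OPT's buffer or is relabeled, and only a packet sent by SG becomes private. So $I_1$ is preserved. Invariant $I_2$ was checked wherever a debt was created. Thus~\eqref{eq:goal} holds in every step, and the theorem follows.
\end{proof}

The next theorem limits what a sharper analysis of SG could achieve. Like the lower bounds in~\cite{Hajek01, ChinF03, LiSS07}, it uses geometrically growing values.

\begin{theorem}
SG is not $c$-competitive for the bounded-delay model for any $c < 4 \sqrt{2} - 4 \approx 1.657$.
\label{theorem:lb}
\end{theorem}

\begin{proof}
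Let $x = 1 + \sqrt{2}$, $\epsilon > 0$ and $n \ge 1$. We write a packet as (release time, deadline, value). The instance consists of
\begin{align*}
e_0 & = (1, \ 1, \ 1), & e_i & = (i, \ i + 1, \ x^i) \quad (1 \le i \le n), \\
e' & = (n + 1, \ n + 1, \ x^n), & h_i & = (i, \ 2n + 2, \ (1 + \epsilon) x^i) \quad (1 \le i \le n + 1).
\end{align*}
We show by induction that SG sends $h_i$ in step $i$. In step $i \le n$ the buffer is $\{e_{i - 1}, e_i, h_i\}$, and in step $i = n + 1$ it is $\{e_n, e', h_{n + 1}\}$. In both cases $\ell = x^{i - 1}$. The packets with deadline $i$ are leading and have value $x^{i - 1}$, and the other packets have substitute value $0$. So $h_i$ has the largest score, and $v_{h_i} > x \cdot v_f$. Hence SG sends $h_i$, and the packets with deadline $i$ expire. After step $n + 1$ the buffer is empty.

An offline schedule can send $e_i$ in step $i$ for $1 \le i \le n$, then $e'$ in step $n + 1$, and all the $h_i$ in the steps $n + 2, \ldots, 2n + 2$. The ratio of the two gains is
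\[
1 + \frac{x^n + \sum_{i = 1}^n x^i}{(1 + \epsilon) \sum_{i = 1}^{n + 1} x^i}.
\]
As $n \to \infty$ and $\epsilon \to 0$, this tends to $1 + (x - 1) / x^2 + 1 / x = 4 \sqrt{2} - 4$.
\end{proof}


\subsection{The restricted settings}

Theorem~\ref{theorem:ub} makes no assumption on the instance, so it covers the variants with no change to the algorithm.

\begin{corollary}
SG is $(1 + 1/\sqrt{2})$-competitive for the anti-agreeable deadline setting, the agreeable value setting, and the $s$-bounded setting for every $s$.
\end{corollary}

The first two are the variants for which~\cite{Li11} gives only the ratio $2$. For $4$-bounded instances, B\"ohm et al.~\cite{BohmCJLSV16} reach $\phi$ with an algorithm that marks a packet, and they ask whether the mark can be avoided. The corollary lowers the memoryless bound for these instances from $\sqrt{3}$~\cite{ChinCFJST06} to $1 + 1/\sqrt{2}$, but it does not answer their question. We claim no improvement for the variants in which~\cite{Li11, LiSS05} give the ratio $\phi$ or $1$.


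\end{document}
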